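\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\ts}{\boldsymbol\theta^{\star}}
\newcommand{\tp}{\widehat{\boldsymbol\theta}_0}
\newcommand{\tos}{\widehat{\boldsymbol\theta}_{\mathrm{OS}}}
\newcommand{\tss}{\widehat{\boldsymbol\theta}_{\mathrm{SS}}}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\ep}{\widehat{\boldsymbol\eta}_0}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bDel}{\boldsymbol\Delta}
\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\Kt}{\widetilde{\boldsymbol{\mathcal K}}}
\newcommand{\Kz}{\boldsymbol{\mathcal K}^{(0)}}
\newcommand{\Inf}{\boldsymbol{\mathcal I}}
\newcommand{\bA}{\mathbf A}
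\newcommand{\bD}{\mathbf D}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\by}{\mathbf y}
\newcommand{\SSs}{\mathrm{SS}}

\title{\textbf{One-Step Estimation in Varying Coefficient Mixed-Effects
Models: A Short Proof of First-Order Equivalence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Migration data held at separate sites can be fitted by a Varying Coefficient
Mixed Model (VCMM) either through repeated exchanges of summaries or through one
correction of a pilot fit. Jalili and Lin showed that the two estimators agree
to first order. We give a short proof of this equivalence. After the dispersion
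is cleared from the estimating equations, the two estimation errors solve the
same linear system up to remainders, which are bounded by the product rule at a
single point. No Hessian is controlled over a neighborhood, the curvature need
not converge, and the variance components need not be consistent. The
convergence rate of the iterated estimator comes out of the same system. We
state our own regularity conditions, show that the one concerning the iterated
fit is necessary, and verify them for normal, Poisson, quasi-Poisson, and
negative-binomial VCMMs.
\end{abstract}

\noindent\textbf{Keywords:} Distributed Computing, Fisher Scoring, One-Step
Estimation, Random Effects, Varying Coefficient Models

\section{Introduction}

Records of human migration count moves between many pairs of regions over many
years, and they are often stored at sites that cannot pool them. Varying
Coefficient Mixed Models (VCMMs) suit such data: smooth coefficient functions
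\citep{hastie1993} describe change over time, while random effects describe
origins and destinations. \citet{jalili2025} fit these models from node-level
summaries in two ways. Their sufficient-statistics (SS) estimator exchanges
summaries until convergence. Their one-step (OS) estimator corrects a pilot fit
once, using curvature from a single node. Their main inferential result,
Theorem~3.1, states that the two estimators differ by $o_p(N^{-1/2})$ when the
pilot is $\sqrt N$-consistent and the curvature error is $o_p(N)$, where $N$ is
the total sample size.

Equivalences of this kind have a long history \citep{bickel1975,robinson1988},
and two proofs are in common use. The first linearizes the estimating function
uniformly around the target, with a limiting derivative matrix. The shortest
version we know, and the closest to ours, is Theorem~5.45 of \citet{vdv1998}. It
takes the linearization as a hypothesis and leaves the fully iterated estimator
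to a separate theorem. The second proof treats the update as a contraction by
bounding the Hessian over a ball or segment
\citep{kuchibhotla2018,jordan2019,fan2023}; \citet{qin2026} use a contraction
argument for Fisher scoring in a mixed-model setting. The textbook forms of both
proofs concern one estimating function. In a VCMM, the OS and SS estimators use
different variance components, so a further comparison is needed.

To shorten the argument, we clear the dispersion from both equations and write
both estimation errors in terms of the matrix that the OS estimator actually
inverts. This has three effects. First, the variance components enter only
through one explicit penalty difference, so they are never expanded. Second, the
remainder is needed at only two estimators and is bounded by the product rule at
the target, so no limiting matrix or uniform Hessian bound appears. Third, the
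equation for the SS error gives its own $\sqrt N$ rate. The whole proof consists
of one remainder bound and one subtraction, and it invokes no theorem on
$M$-estimation.

The ingredients are classical, and our contribution is their arrangement. The
cancellation of the dispersion from scoring goes back to
\citet{wedderburn1974}. Splitting a score increment into a change of mean and a
change of weights is standard for estimating equations \citep{liang1986}.
Obtaining a rate by absorbing a remainder is familiar from \citet{pakes1989},
and the convexity argument in Appendix~\ref{app:models} follows
\citet{hjort1993}.

One limitation should be stated at the outset. \citet{jalili2025} place their
Conditions (B1)--(B4) and their proof in a supplement that was not available to
us. We keep the estimators, the displayed hypotheses, and the conclusions of
their theorem, but we supply our own regularity conditions and cannot certify
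that theirs imply ours. We therefore allow general links and non-diagonal
working covariances, prove that our condition on the SS fit is necessary, and
verify all conditions from elementary assumptions for the four response models
they name.

Section~\ref{sec:model} sets up the model and the SS estimator.
Section~\ref{sec:onestep} states the equivalence theorem, and
Section~\ref{sec:models} applies it to normal and log-linear VCMMs.
Section~\ref{sec:summary} summarizes. The conditions and proofs are in the
appendices.

\section{Problem Formulation and Iterative Estimation for VCMMs}
\label{sec:model}

Given random effects
$\boldsymbol\alpha\sim N(\mathbf 0,\boldsymbol\Sigma_\alpha)$, the response
$y_i$ has mean
\[
\mu_i=h\Big\{\beta_0(t_i)+\sum_{k=1}^p x_{ki}\beta_k(t_i)
+\mathbf z_i^\top\boldsymbol\alpha\Big\},\qquad i=1,\ldots,N,
\]
where $h$ is the inverse link and $t_i$ records time or other index variables.
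Expand the coefficient functions in P-splines \citep{eilers1996}, and stack the
spline coefficients and $\boldsymbol\alpha$ into $\bt\in\mathbb R^d$. With the
combined design $\bA=(\tilde{\mathbf X},\mathbf Z)$, whose rows are
$\ba_i^\top$, the mean vector is $\bmu(\bt)=h(\bA\bt)$, taken entrywise. The
working covariance is $\sigma^2\bV(\bt)$, where $\bV$ is a known positive
definite matrix function that is block diagonal across nodes. The nuisance
parameter is $\bet=(\boldsymbol\Sigma_\alpha,\sigma^2)$, with $\sigma^2=1$ in
models without a dispersion. The penalty matrix is
$\bLam=\operatorname{diag}(\mathbf P_{\lambda},\boldsymbol\Sigma_\alpha^{-1})$,
where $\mathbf P_\lambda$ is the spline penalty.

At a current value $(\bt,\bet)$, let $\bD=\operatorname{diag}\{h'(\bA\bt)\}$,
and form the working response $\by^*=\bA\bt+\bD^{-1}(\by-\bmu)$ and weights
$\bW=\sigma^{-2}\bD\bV^{-1}\bD$. One round of the SS algorithm minimizes
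\begin{equation}
\label{eq:working}
\tfrac12(\by^*-\bA\boldsymbol\vartheta)^\top\bW(\by^*-\bA\boldsymbol\vartheta)
+\tfrac12\boldsymbol\vartheta^\top\bLam\boldsymbol\vartheta
\end{equation}
over $\boldsymbol\vartheta$ and then updates $\bet$. The data enter only through
$\by^{*\top}\bW\by^*$, $\bA^\top\bW\by^*$, and $\bA^\top\bW\bA$. These are sums
over nodes, so the distributed and pooled iterations coincide, as in Theorem~2.1
of \citet{jalili2025}.

Define
\[
\bU(\bt)=\bA^\top\bD\bV^{-1},\qquad \bJ(\bt)=\bD\bA,\qquad \bR=\sigma^2\bLam .
\]
The gradient $\bg$ and Hessian $\boldsymbol{\mathcal K}$ of \eqref{eq:working}
at $\boldsymbol\vartheta=\bt$ satisfy
\begin{equation}
\label{eq:score}
\sigma^2\bg(\bt;\bet)=\bU(\bt)\{\bmu(\bt)-\by\}+\bR\bt,
\qquad
\sigma^2\boldsymbol{\mathcal K}(\bt;\bet)=\bU(\bt)\bJ(\bt)+\bR .
\end{equation}
Thus $\bet$ appears on the right only through $\bR$. The SS estimator is the fit
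at convergence. It minimizes the working objective formed at itself, so
\begin{equation}
\label{eq:ss}
\bU(\tss)\{\bmu(\tss)-\by\}+\bR_{\SSs}\tss=\mathbf 0,
\end{equation}
where the subscript SS indicates the final variance components.

\section{First-Order Equivalence of the One-Step Estimator}
\label{sec:onestep}

Let $(\tp,\ep)$ be a pilot fit, indicated by the subscript $0$, and let
$\Kz=\boldsymbol{\mathcal K}(\tp;\ep)$. The OS estimator is
\begin{equation}
\label{eq:os}
\tos=\tp-\Kt^{-1}\bg(\tp;\ep).
\end{equation}
\citet{jalili2025} take $\Kt=(N/n_1)\bA_1^\top\bW_1\bA_1+\bLam_0$, computed at
the pilot from the $n_1$ observations on node~1, or a stabilized version of this
matrix. The next theorem allows any $\Kt$ and any number of nodes. We write
$\ts$ for the population target.

\begin{theorem}[First-order equivalence and its converse]
\label{thm:main}
Let Conditions \textnormal{(C1)--(C3)} of Appendix~\ref{app:conditions} hold,
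and suppose that
\begin{equation}
\label{eq:hyp}
\tp-\ts=O_p(N^{-1/2}),\qquad \|\Kt-\Kz\|_{\mathrm{op}}=o_p(N).
\end{equation}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Under Condition \textnormal{(C4)}, $\tss$ is $\sqrt N$-consistent and
\begin{equation}
\label{eq:equiv}
\tos-\tss=o_p(N^{-1/2}).
\end{equation}
Hence, if $\sqrt N(\tss-\ts)\overset{d}{\to}N(\mathbf 0,\Inf^{-1})$, then
$\sqrt N(\tos-\ts)\overset{d}{\to}N(\mathbf 0,\Inf^{-1})$.
\item Conversely, if $\|\Kz\|_{\mathrm{op}}=O_p(N)$, then \eqref{eq:equiv}
implies Condition \textnormal{(C4)}.
\end{enumerate}
\end{theorem}

\noindent
Appendix~\ref{app:main} contains the proof. Part~(i) is the assertion of
Theorem~3.1 of \citet{jalili2025}. Conditions (C1)--(C3) ask for smoothness at
the target, noise of the usual size, and curvature of order at least $N$.
Condition (C4) asks that $\tss$ be consistent, at no specified rate, and that
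$(\bR_0-\bR_{\SSs})\tss=o_p(\sqrt N)$. By part~(ii), it cannot be weakened.

The second half of (C4) holds whenever $\bR_0$, $\bR_{\SSs}$, and $\tss$ are
bounded in probability. The two estimates of $\boldsymbol\Sigma_\alpha$ may
therefore stay far apart. This matters because one draw of a fixed-length vector
$\boldsymbol\alpha$ does not allow its covariance to be estimated consistently.

The proof also gives $\tos-\ts=-\Kt^{-1}\bg(\ts;\ep)+o_p(N^{-1/2})$. The normal
limit thus follows equally when the limiting information is specified through
$\Kz/N\overset{p}{\to}\Inf$ and
$N^{-1/2}\bg(\ts;\ep)\overset{d}{\to}N(\mathbf 0,\Inf)$.

\section{Application to Normal and Log-Linear VCMMs}
\label{sec:models}

We now replace (C1)--(C4) by elementary assumptions. Let $\bV$ be diagonal with
entries $v(\mu_i)$, and put $u=h'/(v\circ h)$. The $i$th column of $\bU(\bt)$ is
then $u(\ba_i^\top\bt)\ba_i$. Write $\beps=\by-\bmu(\ts)$.

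\begin{theorem}[Elementary sufficient conditions]
\label{thm:models}
Work conditionally on $\bA$ and $\boldsymbol\alpha$. Assume \eqref{eq:hyp} and
the following, for some constants $c,C>0$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The functions $h$ and $u$ are continuously differentiable on $\mathbb R$,
and $h'u>0$.
\item $\max_i\|\ba_i\|\le C$, $\|\ts\|\le C$,
$\lambda_{\min}(\bA^\top\bA)\ge cN$, and
$E(\beps\beps^\top)\preceq C\,\mathbf I_N$.
\item $\widehat\sigma_0^2$, $\widehat\sigma_0^{-2}$, and
$\widehat\sigma_{\SSs}^2$ are $O_p(1)$, while $\bLam_0$ and $\bLam_{\SSs}$ are
$o_p(\sqrt N)$.
\item Either $\tss$ is consistent, or every function
$\psi_i(x)=u(x)\{h(x)-y_i\}$ is nondecreasing.
\end{enumerate}
Then \textnormal{(C1)--(C4)} hold, and so does Theorem~\ref{thm:main}(i).

The conclusions of Theorem~\ref{thm:main}(i) also hold with an estimated scalar
shape parameter $\kappa$. It suffices that $u(x,\kappa)$ be jointly continuously
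differentiable, that \textnormal{(a)} and \textnormal{(d)} hold for $\kappa$ in
an open interval, and that the pilot and SS estimates of $\kappa$ converge in
probability to the same point $\kappa^\star$ of that interval.
\end{theorem}

\noindent
Appendix~\ref{app:models} contains the proof. For the normal model,
$\psi_i(x)=x-y_i$. For the Poisson and quasi-Poisson models,
$\psi_i(x)=e^x-y_i$. For the negative-binomial model with $\kappa>0$,
\[
\psi_i(x)=\frac{e^x-y_i}{1+\kappa e^x},
\qquad
\psi_i'(x)=\frac{e^x(1+\kappa y_i)}{(1+\kappa e^x)^2}>0 .
\]
Assumptions (a) and (d) are therefore automatic in all four models, and nothing
has to be assumed about the distance from $\tss$ to $\ts$. The moment bound
in~(b) permits dependent errors and a spline bias with $\|E\beps\|=O(1)$.

\section{Summary and Future Directions}
\label{sec:summary}

The OS and SS errors solve one linear system with two small perturbations.
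Subtracting the two equations proves first-order equivalence and identifies
exactly what is required of the SS fit.

Several questions lie outside this argument. We keep $d$ fixed, as a limit
$N(\mathbf 0,\Inf^{-1})$ presupposes. Condition (C3) requires an identified
design, so a model with full sets of origin and destination indicators needs
identifying constraints. A pilot from node~1 is typically $\sqrt N$-consistent
only when $n_1$ is of order $N$; \citet{jordan2019} treat slower pilots under
stronger smoothness. Finally, the exponential deviation bound in Theorem~3.2 of
\citet{jalili2025} is a separate result under two further conditions, and we do
not reprove it.

\begin{appendices}

\section{Regularity Conditions}
\label{app:conditions}

Norms are Euclidean for vectors and operator norms for matrices, and $o_p(X)$
means $X\cdot o_p(1)$. A star denotes evaluation at $\ts$, and
$\beps=\by-\bmu^\star$.

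\begin{enumerate}[label=(C\arabic*)]
\item \emph{Smoothness at the target.} There are $d\times N$ matrices
$\bU_1,\ldots,\bU_d$ such that $\bU^\star$, $\bJ^\star$, and all $\bU_k$ are
$O_p(\sqrt N)$, and for every random $\bDel=o_p(1)$,
\begin{align*}
\bmu(\ts+\bDel)&=\bmu^\star+\bJ^\star\bDel+o_p(\sqrt N\|\bDel\|),\\
\bJ(\ts+\bDel)&=\bJ^\star+o_p(\sqrt N),\\
\bU(\ts+\bDel)&=\bU^\star+\textstyle\sum_k\Delta_k\bU_k+o_p(\sqrt N\|\bDel\|).
\end{align*}
\item \emph{Noise.} $\beps=O_p(\sqrt N)$, $\bU_k\beps=o_p(N)$ for each $k$, and
$\bg(\ts;\ep)=O_p(\sqrt N)$.
\item \emph{Scale.} $\widehat\sigma_0^2$ and $\widehat\sigma_0^{-2}$ are
$O_p(1)$, and $(\Kz)^{-1}=O_p(N^{-1})$.
\item \emph{Iterated fit.} $\tss-\ts=o_p(1)$ and
$(\bR_0-\bR_{\SSs})\tss=o_p(\sqrt N)$.
\end{enumerate}

\noindent
In the normal linear model, $\bU=\bA^\top$ and $\bJ=\bA$, so (C1) says only that
$\|\bA\|=O_p(\sqrt N)$.

\section{Proof of Theorem~\ref{thm:main}}
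\label{app:main}

Put $\bM=\widehat\sigma_0^2\Kt$ and
\[
\ff(\bt)=\widehat\sigma_0^2\,\bg(\bt;\ep),
\qquad
\br(\bt)=\ff(\bt)-\ff(\ts)-\bM(\bt-\ts).
\]
By (C3) and \eqref{eq:hyp}, with probability tending to one,
$\|\Kt\mathbf x\|\ge\frac12\lambda_{\min}(\Kz)\|\mathbf x\|$ for all
$\mathbf x$. Hence $\bM^{-1}=O_p(N^{-1})$.

\paragraph{The remainder.}
Let $\bt=\ts+\bDel$ be any consistent estimator. Substituting
$\by=\bmu^\star+\beps$ in \eqref{eq:score} gives
\begin{equation}
\label{eq:split}
\begin{aligned}
\br(\bt)={}&\big[\bU(\bt)\{\bmu(\bt)-\bmu^\star\}-\bU(\tp)\bJ(\tp)\bDel\big]\\
&-\{\bU(\bt)-\bU^\star\}\beps-\widehat\sigma_0^2(\Kt-\Kz)\bDel .
\end{aligned}
\end{equation}
By (C1), each term in the square bracket equals
$\bU^\star\bJ^\star\bDel+o_p(N\|\bDel\|)$. By (C1) and (C2), the next term is
$\sum_k\Delta_k\bU_k\beps+o_p(\sqrt N\|\bDel\|)\|\beps\|=o_p(N\|\bDel\|)$. The
last term has the same order by \eqref{eq:hyp} and (C3). Therefore
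\begin{equation}
\label{eq:rem}
\br(\bt)=o_p(N\|\bt-\ts\|).
\end{equation}

\paragraph{The subtraction.}
By \eqref{eq:os}, $\tos=\tp-\bM^{-1}\ff(\tp)$. By \eqref{eq:score} and
\eqref{eq:ss}, $\ff(\tss)=(\bR_0-\bR_{\SSs})\tss$. The definition of $\br$ now
gives the exact identities
\begin{align}
\bM(\tos-\ts)&=-\ff(\ts)-\br(\tp),\label{eq:one}\\
\bM(\tss-\ts)&=-\ff(\ts)-\br(\tss)+(\bR_0-\bR_{\SSs})\tss.\label{eq:two}
\end{align}
Under (C2) and (C4), equations \eqref{eq:rem} and \eqref{eq:two} yield
\[
\|\tss-\ts\|\le O_p(N^{-1/2})+o_p(1)\|\tss-\ts\|,
\]
so $\tss$ is $\sqrt N$-consistent. Both remainders are then $o_p(\sqrt N)$.
Subtracting \eqref{eq:two} from \eqref{eq:one} gives
$\bM(\tos-\tss)=o_p(\sqrt N)$, which proves \eqref{eq:equiv}. The normal limit
follows from Slutsky's lemma. This proves~(i).

\paragraph{The converse.}
Equation \eqref{eq:one} shows, without (C4), that $\tos$ is
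$\sqrt N$-consistent. If \eqref{eq:equiv} holds, then so is $\tss$, and both
remainders are again $o_p(\sqrt N)$. Since $\bM=O_p(N)$, the same subtraction
gives $(\bR_0-\bR_{\SSs})\tss=o_p(\sqrt N)$. This proves~(ii). \qed

\medskip
\noindent\emph{Remark.}
Condition (C1) and the first two parts of (C2) are used only for
\eqref{eq:rem}. One may instead make the customary assumption that
$\nabla_{\bt}\bg(\bt;\ep)-\Kz=o_p(N)$ uniformly on shrinking balls around $\ts$.
Then \eqref{eq:rem} follows from the mean value inequality, and the rest is
unchanged. Also, stopping the SS algorithm with a residual of order
$o_p(\sqrt N)$ in \eqref{eq:ss} only adds that residual to \eqref{eq:two}.

\section{Proof of Theorem~\ref{thm:models}}
\label{app:models}

\paragraph{Conditions (C1)--(C3).}
For $\|\bDel\|\le1$, all predictors $\ba_i^\top(\ts+\bDel)$ lie in a fixed
compact interval, on which $h'$ and $u'$ are uniformly continuous. Let $\bU_k$
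have columns $u'(\ba_i^\top\ts)a_{ik}\ba_i$. The contribution of observation $i$
to $\bU^\star$, $\bJ^\star$, and $\bU_k$ is bounded. Its contributions to the
three remainders in (C1) are $o(\|\bDel\|)$, $o(1)$, and $o(\|\bDel\|)$,
uniformly in $i$. Summing squares proves (C1).

By (b), $E\|\beps\|^2\le CN$, and
$E\|\mathbf B\beps\|^2\le C\|\mathbf B\|_F^2=O(N)$ for $\mathbf B=\bU^\star$ or
$\bU_k$. By (c), $\bR_0$ and $\bR_{\SSs}$ are $o_p(\sqrt N)$. Since
$\ff(\ts)=-\bU^\star\beps+\bR_0\ts$, Markov's inequality gives (C2). Finally,
(C3) follows from (a)--(c) and
\[
\lambda_N:=\lambda_{\min}(\widehat\sigma_0^2\Kz)
\ge cN\min_i\,(h'u)(\ba_i^\top\tp),
\]
which shows that $N/\lambda_N=O_p(1)$.

\paragraph{Condition (C4).}
Because $\bR_0-\bR_{\SSs}=o_p(\sqrt N)$ and $\ts$ is bounded, it remains to
prove consistency when the $\psi_i$ are nondecreasing. In that case the map
\[
\mathbf s(\bt)=\sum_i\psi_i(\ba_i^\top\bt)\ba_i+\bR_{\SSs}\bt
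=\ff(\bt)+(\bR_{\SSs}-\bR_0)\bt
\]
is the gradient of a convex function, and it vanishes at $\tss$. Let $\ts+\bDel$
be the projection of $\tss$ onto the ball of radius $N^{-1/4}$ around $\ts$. On
the event $\|\tss-\ts\|>N^{-1/4}$, we have $\|\bDel\|=N^{-1/4}$, and convexity
along the segment from $\ts$ to $\tss$ gives
$\bDel^\top\mathbf s(\ts+\bDel)\le0$. Apply \eqref{eq:rem}, whose proof did not
use (C4), at $\ts+\bDel$. On that event,
\[
0\ge\{\lambda_N-o_p(N)\}\|\bDel\|^2-O_p(\sqrt N)\|\bDel\|,
\]
and hence $\lambda_N/N\le o_p(1)+O_p(N^{-1/4})$. Since $N/\lambda_N=O_p(1)$, the
probability of the event tends to zero.

\paragraph{Estimated shape parameter.}
Compute starred quantities and $\bU_k$ at $\kappa^\star$. Compute $\ff$ at each
estimator with that estimator's own $\widehat\kappa$, using
$\widehat\kappa_{\SSs}$ at the projected point above. Then \eqref{eq:one} and
\eqref{eq:two} are unchanged. Joint continuity of $u$ and $\partial_xu$
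preserves the bound on $\lambda_N$ and gives
\[
\bU(\bt,\widehat\kappa)-\bU(\ts,\widehat\kappa)
=\textstyle\sum_k\Delta_k\bU_k+o_p(\sqrt N\|\bDel\|),
\qquad
\bU(\ts,\widehat\kappa)=\bU^\star+o_p(\sqrt N).
\]
The only new term in \eqref{eq:split} is therefore
$\{\bU(\ts,\widehat\kappa)-\bU^\star\}\beps$. Choose $\delta_N\to0$ with
$\Pr(|\widehat\kappa-\kappa^\star|>\delta_N)\to0$. Outside this exceptional
event, the norm of the new term is at most
\[
\int_{\kappa^\star-\delta_N}^{\kappa^\star+\delta_N}
\|\partial_\kappa\bU(\ts,\kappa)\beps\|\,d\kappa ,
\]
whose expectation is $O(\delta_N\sqrt N)$ by (b). Thus \eqref{eq:rem} holds with
an additional $o_p(\sqrt N)$. This term is absorbed in the consistency argument,
in the rate bound, and in the final subtraction. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Bickel(1975)]{bickel1975}
Bickel, P.~J. (1975). One-step Huber estimates in the linear model.
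\emph{Journal of the American Statistical Association}, 70:428--434.

\bibitem[Eilers and Marx(1996)]{eilers1996}
Eilers, P.~H.~C. and Marx, B.~D. (1996). Flexible smoothing with B-splines and
penalties. \emph{Statistical Science}, 11:89--121.

\bibitem[Fan et~al.(2023)]{fan2023}
Fan, J., Guo, Y., and Wang, K. (2023). Communication-efficient accurate
statistical estimation. \emph{Journal of the American Statistical Association},
118:1000--1010.

\bibitem[Hastie and Tibshirani(1993)]{hastie1993}
Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models.
\emph{Journal of the Royal Statistical Society, Series B}, 55:757--796.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Preprint, arXiv:1107.3806.

\bibitem[Jalili and Lin(2025)]{jalili2025}
Jalili Dehkharghani, L.~C. and Lin, L.-H. (2025). Scalable and
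communication-efficient varying coefficient mixed-effects models: Methodology,
theory, and applications. arXiv:2511.12732. Theorem numbers refer to the version
of May 2026.

\bibitem[Jordan et~al.(2019)]{jordan2019}
Jordan, M.~I., Lee, J.~D., and Yang, Y. (2019). Communication-efficient
distributed statistical inference. \emph{Journal of the American Statistical
Association}, 114:668--681.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
Kuchibhotla, A.~K. (2018). Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

\bibitem[Liang and Zeger(1986)]{liang1986}
Liang, K.-Y. and Zeger, S.~L. (1986). Longitudinal data analysis using
generalized linear models. \emph{Biometrika}, 73:13--22.

\bibitem[Pakes and Pollard(1989)]{pakes1989}
Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization
estimators. \emph{Econometrica}, 57:1027--1057.

\bibitem[Qin et~al.(2026)]{qin2026}
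Qin, H., Mizuno, A., Morrison, K., White, A.~K., and Nakagawa, S. (2026). A
geometric perspective for marginal $R^2$: Estimation and inference in
generalized linear mixed models. arXiv:2611.14830.

\bibitem[Robinson(1988)]{robinson1988}
Robinson, P.~M. (1988). The stochastic difference between econometric
statistics. \emph{Econometrica}, 56:531--548.

\bibitem[van~der Vaart(1998)]{vdv1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wedderburn(1974)]{wedderburn1974}
Wedderburn, R.~W.~M. (1974). Quasi-likelihood functions, generalized linear
models, and the Gauss--Newton method. \emph{Biometrika}, 61:439--447.

\end{thebibliography}

\end{document}
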